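# The Capacity of Synchronous Hopfield Networks as Self-Decoding Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A Hopfield network is an error-correcting code that acts as its own decoder. We study how many bits per neuron it can store when each neuron is flipped with probability $p$ and all neurons are then updated synchronously. First, we prove that the Shannon capacity $1-h(p)$ is unattainable for every $0<p<1/2$, whatever the weights. Second, we determine the optimal rate at low noise, including the leading constant: it is $1-(4+o(1))\,p\ln(1/p)\log_2(1/p)$. Self-decoding therefore multiplies the necessary redundancy by $(4+o(1))\ln(1/p)$. The optimum is attained by symmetric networks that recall in $O(\log N)$ steps. Finally, we show that the same formula holds when the neurons misfire at every step.**

*Impact Statement:* **Constructions of high-capacity associative memories are usually measured against Shannon's limit. For synchronous networks the true limit is lower. We locate it at low noise and give a simple design that reaches it.**

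## I. INTRODUCTION

Recurrent networks of threshold neurons are the basic model of associative memory. Patterns are stored as fixed points, and a corrupted pattern is restored by running the network. A good memory should store many patterns and restore them with an error probability that tends to zero.

For an unrestricted decoder, Shannon's coding theorem gives the best trade-off between the number of patterns and the noise. A neural memory has no separate decoder, since the neurons that hold the information must also remove the errors. This paper asks how much capacity that requirement costs, and answers the question for synchronous updates.

## II. BACKGROUND

The synchronous network is due to Little [1] and the asynchronous one to Hopfield [2]. With Hebbian weights, $N$ neurons recall on the order of $N/\log N$ random patterns exactly [4]. Structured patterns allow far more. Hillar and Tran [5] store $2^{\Theta(\sqrt N)}$ patterns at any noise level below $1/2$. Fiete, Schwab and Tran [6] reach information rate $\Theta(1/\log N)$, and ask what is possible when the decoding neurons are themselves noisy.

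Chaudhuri and Fiete [7] ask whether a network that decodes through its own dynamics can match the coding-theoretic bound. Their asynchronous expander networks have positive rate at small constant noise. This settles the qualitative question and leaves open whether Shannon's rate [3] can be reached. We answer negatively for synchronous dynamics and find the correct rate at low noise. We know of no earlier upper bound below Shannon's for this model, and of no earlier construction with our rate. We make no claim about asynchronous dynamics.

Several ingredients come from earlier work. Memories defined by linear constraints appear in [8], and their connection with sparse recovery in [9]. Our contraction argument follows iterative hard thresholding [10]. Lemma 1(b) is the area theorem of coding theory [11]. Splitting a threshold function into its largest weights and the rest is a standard device [12].

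**Section III** defines the model and describes the construction. **Section IV** proves the two theorems. **Section V** treats other noise models, and **Section VI** summarizes the results.

## III. METHODOLOGY

Consider $N$ neurons with states in $\{-1,1\}$, real weights $w_{ij}$ with $w_{ii}=0$, and real thresholds $\theta_i$. One synchronous step replaces the state $y$ by $F(y)$, where

$$L_i(y)=\sum_j w_{ij}y_j-\theta_i,\qquad F_i(y)=\begin{cases}1&L_i(y)>0,\\-1&L_i(y)\le 0.\end{cases}\tag{1}$$

The *memories* form a set $\mathcal M$ of fixed points of $F$, and the *rate* is $N^{-1}\log_2|\mathcal M|$. Hidden neurons, if any, are counted in $N$.

Let $X$ be uniform on $\mathcal M$. Let the error set $E$ contain each neuron independently with probability $p$, and let $Y$ be $X$ with the coordinates in $E$ flipped. Recall succeeds if iterating $F$ from $Y$ reaches $X$. A number $R$ is *achievable* if some sequence of networks with $N\to\infty$ has rate at least $R$ and success probability tending to one. The supremum of achievable numbers is $C_{\rm syn}(p)$.

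Our upper bounds allow asymmetric weights and our construction is symmetric, so the theorems hold under either convention. Write $\rho=1-2p$ and $\ell=\ln(1/p)$. For small $p$, the network is built as follows.

1) Fix $0<\eta\le1/10$. Put $\alpha=8p\ell/(1-5\eta)^2$ and $M=\lceil\alpha N\rceil$.

2) Draw an $M\times N$ matrix $A$ with independent, equally likely entries $\pm M^{-1/2}$.

3) Put $G=A^{\mathsf T}A-I$ and take the weight matrix $-G$. It is symmetric with zero diagonal.

4) For $u\in\mathbb R^M$, take $\theta=-A^{\mathsf T}u$ and
$$\mathcal M=\{x\in\{-1,1\}^N:\ \|Ax\|^2\le2N,\ \|A^{\mathsf T}(u-Ax)\|_\infty\le\eta\}.\tag{2}$$

5) Choose $u$ to maximize $|\mathcal M|$.

Since $L(x)=x+A^{\mathsf T}(u-Ax)$, every element of (2) is a fixed point.

Informally, the constant 4 arises as follows. Noise perturbs each field with variance about $4p/\alpha$. Keeping the fraction of overwritten neurons below $p$ requires $\alpha\approx8p\ell$. Each of the $\alpha N$ constraints costs about $\ell/2$ nats. The main work below is to prove that no other network does better.

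## IV. THEORY AND ANALYSIS

The binary entropy $h$ is in bits, and the entropy $H$ of a random variable is in nats. Shannon's converse gives $C_{\rm syn}(p)\le1-h(p)$. Our stronger bounds use two conditions:

$$\text{A)}\quad H(X\mid F(Y))=o(N),\tag{3}$$

$$\text{B)}\quad X_iL_i(X)=|L_i(X)|\ \text{ for all } i.\tag{4}$$

Condition A) follows from successful recall by Fano's inequality, because all later states are functions of $F(Y)$. Condition B) holds because memories are fixed points. As $w_{ii}=0$, it lets us predict a neuron from the others. The following lemma converts predictions into a loss of entropy.

**Lemma 1:** (a) If $Z\in\{-1,1\}$ and $g$ is a real function of a random variable $V$ with $0<\mathbb Eg^2<\infty$, then
$$\ln2-H(Z\mid V)\ \ge\ \tfrac12\mathbb E\big[\mathbb E(Z\mid V)^2\big]\ \ge\ \frac{(\mathbb EZg)^2}{2\,\mathbb Eg^2}.$$

(b) Let $Z\in\{-1,1\}^N$ be random and let $J$ be a fixed set of coordinates. For $i\notin J$, let $S$ contain each coordinate outside $J\cup\{i\}$ independently with probability $1-t$. Put $d_i(t)=\ln2-H(Z_i\mid S,Z_{S\cup J})$. Then $d_i$ is nonnegative and nonincreasing, and
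$$\sum_{i\notin J}\int_0^1d_i(t)\,dt\le N\ln2-H(Z).\tag{5}$$

**Proof.** Part (a) is Pinsker's inequality followed by Cauchy–Schwarz. For (b), monotonicity holds because conditioning reduces entropy. Give the coordinates outside $J$ independent uniform labels in $[0,1]$. Apply the chain rule, revealing $Z_J$ first and the other coordinates in decreasing order of label. Averaging over labels and using $H(Z_J)\le|J|\ln2$ gives (5). □

**Theorem 1:** For every $0<p<1/2$,
$$C_{\rm syn}(p)<1-h(p).$$

**The proof** is by contradiction. In it $p$ is fixed, and $o(\cdot)$ refers to $N\to\infty$. If the theorem fails, some sequence of networks satisfies (3), (4) and $H(X)\ge N(1-h(p))\ln2-o(N)$. Since $H(Y\mid X)=Nh(p)\ln2$, it follows that

$$H(Y)\ge N\ln2-o(N),\qquad H(F(Y))\ge N(1-h(p))\ln2-o(N).\tag{6}$$

We show that the first inequality makes the second impossible.

Fix a large integer $K$. The *head* $\Gamma$ of neuron $i$ consists of the $K$ indices $j\ne i$ with largest $|w_{ij}|$. The other indices $j\neq i$ form its *tail*, whose weights have Euclidean norm $\sigma_i$. If $\sigma_i>0$, rescale $L_i$ so that $\sigma_i=1$. This does not change $F$.

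We apply Lemma 1 to $Y$, with $J=\emptyset$ and $t=1/2$. Put $\hat Y_j=2Y_j/\rho$ for $j\in S$, and $\hat Y_j=0$ otherwise. Given $X$, the variables $\hat Y_j$, $j\ne i$, are independent of each other and of $Y_i$. They have mean $X_j$ and variance at most $v=2/\rho^2$.

*Step 1: most fields are nearly zero at a memory.* Fix $0<\eta<1$. Suppose that $\sigma_i=1$ and $\Pr(|L_i(X)|>\eta)>\eta$. Put $B=2v/\eta^2$ and $\phi(s)=B\tanh(s/B)$. For $z\in\{-1,1\}^\Gamma$ define

$$\psi(z)=\phi\Big(\sum_{j\in\Gamma}w_{ij}z_j+\sum_{j\in\text{tail}}w_{ij}\hat Y_j-\theta_i\Big),\qquad g=\sum_z\psi(z)\prod_{j\in\Gamma}\frac{1+z_j\hat Y_j}{2}.$$

Then $|g|\le B(1+2/\rho)^K$. Given $X$, averaging $g$ over $\hat Y_\Gamma$ gives $\psi(X_\Gamma)$. Since $|\phi''|\le1/B$, Taylor's theorem and (4) give

$$\mathbb EY_ig=\rho\,\mathbb EX_ig\ge\rho\Big(\mathbb E\phi(|L_i(X)|)-\frac v{2B}\Big)\ge\frac{\rho\eta^2}4.$$

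By Lemma 1(a), $d_i(1/2)$ is at least a positive constant depending only on $p,K,\eta$. The same holds when $\sigma_i=0$, by taking $\psi$ to be $F_i$, which then depends only on the head.

By (5) and (6), $\sum_id_i(1/2)=o(N)$, so there are $o(N)$ neurons of these two kinds. We may therefore let $\eta\to0$ slowly enough that the random set
$$D=\{i:\ \sigma_i=0\text{ or }|L_i(X)|>\eta\}$$
has expected size $o(N)$. Subadditivity gives $H(D)=o(N)$, and hence $H(Y\mid D)\ge N\ln2-o(N)$.

*Step 2: the weight matrix is close to having low rank.* Condition on a value of $D$, and write the conditional entropy of $Y$ as $N(\ln2-\delta_D)$. Thus $\mathbb E\delta_D=o(1)$. Let $W$ and $\theta$ consist of the rows $i\notin D$, so that $\|WX-\theta\|\le\eta\sqrt N$. Let $s_k$ be the singular values of $W$, and put $r=\sum_k\min(s_k^2,1)$.

Let $Q$ be the contraction that divides each left singular vector by $\max(s_k,1)$. Put $P=(QW)^{\mathsf T}QW$ and $c=(QW)^{\mathsf T}Q\theta$. Then
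$$0\preceq P\preceq I,\qquad\operatorname{tr}P=r,\qquad\|PX-c\|\le\eta\sqrt N.$$

Predict $Y_j$ by $g_j=c_j-\sum_{k\ne j}P_{jk}\hat Y_k$. Its mean given $X$ is $P_{jj}X_j-(PX-c)_j$. Therefore
$$\sum_j\mathbb EY_jg_j\ge\rho(r-\eta N),\qquad\sum_j\mathbb Eg_j^2\le(4+v)N.$$
Under the conditional law, (5) gives $\sum_jd_j(1/2)\le2\delta_DN$. Lemma 1(a) and Cauchy–Schwarz now yield $\rho(r-\eta N)\le2N\sqrt{(4+v)\delta_D}$. Averaging over $D$ gives $\mathbb Er=o(N)$.

*Step 3: one update destroys the information.* Let $\Pi$ project onto the left singular vectors with $s_k>1$. Its rank is at most $r$. Write
$$WY-\theta=\hat L+\zeta,\qquad\zeta=(I-\Pi)(WY-\rho\theta).$$
Then $\mathbb E\|\zeta\|^2\le\eta^2N+\mathbb Er=o(N)$.

Given $D$, the vector $\hat L$ lies in an affine space of dimension at most $r$. By Sauer's lemma, its pattern of positive coordinates takes at most $(eN/r)^r$ values. By concavity of $r\ln(eN/r)$, this pattern and $D$ together have entropy $o(N)$.

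To compare the pattern with $F(Y)$, we use the Kolmogorov–Rogozin inequality [13]. Put $\mathcal Q(Z,\lambda)=\sup_a\Pr(a\le Z\le a+\lambda)$. For independent $Z_j$ and $0<\lambda_j\le\lambda$, it states that
$$\mathcal Q\Big(\sum_jZ_j,\lambda\Big)\le C\lambda\Big(\sum_j\lambda_j^2\big(1-\mathcal Q(Z_j,\lambda_j)\big)\Big)^{-1/2}$$
with $C$ absolute. Apply it given $X$ to the nonzero terms $Z_j=w_{ij}Y_j$, with $\lambda=2K^{-1/2}$ and $\lambda_j=\min(|w_{ij}|,K^{-1/2})$. Here $\mathcal Q(Z_j,\lambda_j)=1-p$. If $\sigma_i=1$ then $\sum_j\lambda_j^2\ge1$, because either all head weights have magnitude at least $K^{-1/2}$ or all tail weights have smaller magnitude. Hence
$$\Pr\big(|L_i(Y)|\le K^{-1/2}\big)\le 2C/\sqrt{pK}.$$

The pattern can fail to give $F_i(Y)$ only if $i\in D$, or $|L_i(Y)|\le K^{-1/2}$, or $|\zeta_i|\ge K^{-1/2}$. The expected fraction of such $i$ is at most $2C/\sqrt{pK}+o(1)$. So, for large $K$,
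$$H(F(Y))\le N\,h\big(2C/\sqrt{pK}\big)\ln2+o(N).$$
This contradicts (6) once $K$ is large enough. □

**Theorem 2:** As $p\to0$,
$$C_{\rm syn}(p)=1-(4+o(1))\,p\ln\frac1p\,\log_2\frac1p.\tag{7}$$
This rate is attained by symmetric networks in which every memory is recalled in $O(\log N)$ steps with probability $1-e^{-\Omega(N)}$.

In both halves of the proof, $0<\eta\le1/10$ is fixed, $p$ is small, and $N$ is large in terms of $p$. The symbols $o(\cdot)$ and $O(\cdot)$ now refer to $p\to0$. They may depend on $\eta$, but are uniform over networks and neurons.

**The proof of necessity** shows that preserving information requires large fields, and that large fields make the memories predictable. Write $H(X)=N(\ln2-\varepsilon)$. We need a lower bound on $\varepsilon$, so we may assume $\varepsilon\le4p\ell^2$. By (3), we may also assume $H(X\mid F(Y))\le pN$.

*Step 1: few coordinates are correlated.* Let
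$$J=\{j:\ |\mathbb EX_jX_k|>1/\ell\text{ for some }k\ne j\}.$$
Apply Lemma 1 to $X$, with no coordinates revealed in advance. For $j\in J$, the predictor $X_k\mathbf 1\{k\in S\}$ gives $d_j(t)\ge(1-t)/(2\ell^2)$. By (5), $|J|\le4\ell^2\varepsilon N\le16p\ell^4N$.

*Step 2: the noise cannot bias most outputs.* Generate $E\setminus J$ in two stages. First let $T$ contain each coordinate outside $J$ with probability $\tau=p\ell^4$. Then put each element of $T$ into $E$ with probability $\pi=\ell^{-4}$. Let $V=(T,X_{T\cup J})$. We have
$$H(F(Y)\mid V,E)\ge H(X)-(\tau N+|J|)\ln2-H(X\mid F(Y))\ge N\ln2-O(p\ell^4)N.$$

Put $\beta_i=\mathbb E(F_i(Y)\mid V,E)$. Subadditivity and Lemma 1(a) give $\sum_i\mathbb E\beta_i^2=O(p\ell^4)N$. Call $i$ *good* if $i\notin J$ and
$$\mathbb E\beta_i^2\le p\ell^5.\tag{8}$$
A fraction $1-o(1)$ of the neurons are good.

Fix a good $i$, and write $w_j=w_{ij}$ and $L=L_i(X)$. Among the indices outside $J\cup\{i\}$, let the head $\Gamma$ consist of the $K=\lceil p^{-\eta}\rceil$ with largest $|w_j|$. Let $U$ be the rest. Put
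$$\alpha_0=8(1-\eta)p\ell,\qquad\sigma^2=\sum_{j\in U}w_j^2,\qquad w_*=\min_{j\in\Gamma}|w_j|.$$

If $\sigma=0$, then $X_i$ is a function of $X_{J\cup\Gamma}$. We return to this case in Step 4. Otherwise, rescale the neuron so that
$$\max(w_*,\sigma\sqrt{\alpha_0})=1.\tag{9}$$
In particular, $\sigma^2\le1/\alpha_0$ and $|w_j|\le1$ on $U$.

*Step 3: the field is large.* We prove that
$$\mathbb E\min(|L|,2)\ge1-o(1).\tag{10}$$

The noise changes the field by
$$\xi=L_i(Y)-L=\sum_{j\in T\cup J}a_j\mathbf 1\{j\in E\},\qquad a_j=-2w_jX_j.$$
Given $V$, the terms of $\xi$ are independent, and $\xi$ is independent of $L$. Call a value of $V$ *$q$-wide* if there are numbers $\xi^-,\xi^+$ with
$$\xi^+-\xi^-\ge2-o(1),\qquad\Pr(\xi\le\xi^-\mid V)\ge q,\qquad\Pr(\xi\ge\xi^+\mid V)\ge q.\tag{11}$$

*Claim.* There are an event $\mathcal G$ depending only on $T$, and a number $q$ with $q\Pr(\mathcal G)\ge p^{1-\eta/2}$, such that $V$ is $q$-wide with probability $1-o(1)$ given $\mathcal G$.

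It suffices to verify (11), with $2q$ in place of $q$, for a sum of some of the terms of $\xi$. One can then add a conditional median of the remaining sum to both $\xi^\pm$. There are three cases, and in the last two $\mathcal G$ is the sure event.

A) *Suppose $w_*=1$.* Let $\mathcal G$ be the event that $T$ meets $\Gamma$. Its probability is at least $\tau K/2$. A single term with $j\in T\cap\Gamma$ takes two values at least 2 apart, each with probability at least $\pi$. With $q=\pi/2$ we get $q\Pr(\mathcal G)\ge p^{1-\eta}/4$, which suffices.

B) *Suppose $w_*<1$, and at least $1/(p\ell^2)$ indices of $U$ have $|w_j|>\ell^{-1/2}$.* The number of these in $T$ is binomial with mean at least $\ell^2$. With probability $1-o(1)$ we can select $\lceil\sqrt\ell\,\rceil$ of them. The largest and smallest values of the corresponding sum differ by at least 2. Each has probability at least $\pi^{\lceil\sqrt\ell\rceil}=p^{o(1)}$, which suffices.

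C) *Suppose neither case holds.* Then $\sigma^2=1/\alpha_0$. The weights in $U$ of magnitude above $\ell^{-1/2}$ contribute at most $1/(p\ell^2)=o(\sigma^2)$ to it. Let $U_0$ be the remaining indices of $U$, and for $j\in U_0$ define
$$b_j=2(1-\eta)\ell a_j,\qquad\sinh\lambda_j=b_j.$$
Then $|b_j|\le4\sqrt\ell$, $e^{|\lambda_j|}\le9\sqrt\ell$, and $p\sum_{j\in U_0}b_j^2=(2-2\eta-o(1))\ell$.

Let $\sum'$ denote summation over $T\cap U_0$, and put $f(\lambda)=\lambda e^\lambda-e^\lambda+1\ge0$. We first show that, with probability $1-o(1)$,
$$\pi{\sum}'b_j^2=(2-2\eta+o(1))\ell,\qquad\pi{\sum}'f(\pm\lambda_j)\le(1-\eta+o(1))\ell.\tag{12}$$

The first sum has variance $O(\pi\ell^2)=o(1)$, which gives the first statement. For the second, differentiation shows that $f(\lambda)+f(-\lambda)\le\sinh^2\lambda$. Hence $f(\pm\lambda_j)=s_j\pm c_jX_j$, with deterministic $|c_j|\le s_j\le b_j^2/2$. Since $U_0$ is disjoint from $J$,
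$$\mathbb E\Big(\pi{\sum}'c_jX_j\Big)^2\le\pi p\sum_{j\in U_0}c_j^2+\frac1\ell\Big(p\sum_{j\in U_0}|c_j|\Big)^2=O(\ell).$$
Chebyshev's inequality completes the proof of (12).

Fix $V$ satisfying (12). Consider the two tilted noise laws in which each $j\in T\cap U_0$ belongs to $E$ with probability $\pi_j=\pi e^{\pm\lambda_j}=o(1)$. Under these laws the means of $\sum'a_j\mathbf 1\{j\in E\}$ differ by
$$2\pi{\sum}'a_jb_j=2+o(1),$$
and each variance is at most $9\sqrt\ell\,\pi\sum'a_j^2=O(\ell^{-1/2})$.

Let $\Lambda$ be the log-likelihood ratio of a tilted law to the original one. Using $\ln x\le x-1$ and $|\pi_j-\pi|\le2\pi|b_j|$, its tilted mean is at most
$$\pi{\sum}'f(\pm\lambda_j)+2{\sum}'(\pi_j-\pi)^2\le(1-\eta+o(1))\ell.$$
The coefficient of $\mathbf 1\{j\in E\}$ in $\Lambda$ has magnitude at most $2|\lambda_j|$. Since $\lambda^2e^{|\lambda|}\le4\sinh^2\lambda$, the tilted variance of $\Lambda$ is at most $16\pi\sum'b_j^2=O(\ell)$.

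By Chebyshev's inequality, with tilted probability at least $1/2$ the sum is within $\ell^{-1/8}$ of its tilted mean and $\Lambda\le(1-3\eta/4)\ell$. This event has original probability at least $p^{1-3\eta/4}/2$. Using both tilts proves the claim.

We now deduce (10). For a $q$-wide $V$, let $\gamma=\gamma(V)\ge0$ be the least number such that
$$\Pr(L>-\xi^-\mid V)\ge\tfrac12-\gamma,\qquad\Pr(L\le-\xi^+\mid V)\ge\tfrac12-\gamma.\tag{13}$$
If the first inequality is an equality, then $\beta_i\le-2\gamma$ whenever $\xi\le\xi^-$. If the second is an equality, then $\beta_i\ge2\gamma$ whenever $\xi\ge\xi^+$. Thus $\mathbb E(\beta_i^2\mid V)\ge4q\gamma^2$, and (8) gives
$$\mathbb E\big(\gamma^2\mathbf 1\{V\text{ is }q\text{-wide}\}\mid\mathcal G\big)\le p^{\eta/2}\ell^5=o(1).$$

The two events in (13) are disjoint. On them, $|L|$ is at least $\max(-\xi^-,0)$ and $\max(\xi^+,0)$ respectively, and these numbers sum to at least $2-o(1)$. Therefore
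$$\mathbb E(\min(|L|,2)\mid V)\ge(\tfrac12-\gamma)(2-o(1)).$$
Averaging given $\mathcal G$ proves (10), because $\mathcal G$ is independent of $X$.

*Step 4: a large field is predictable.* Apply Lemma 1 to $X$ with the set $J$ revealed. We show that every good neuron satisfies
$$d_i(t)\ge(1-o(1))\frac{\alpha_0}{2t}\qquad\text{for }p\ell^2\le t\le p^{2\eta}.\tag{14}$$

The event $\Gamma\subseteq S$ has probability $(1-t)^K=1-o(1)$, and we condition on it. If $\sigma=0$, then $X_i$ is determined, and (14) follows from $\alpha_0/t\le8/\ell$. Otherwise the observed coordinates determine $L+Z$, where
$$Z=\sum_{j\in U}w_jX_j\Big(\frac{\mathbf 1\{j\in S\}}{1-t}-1\Big).$$

Put $v=t/(\alpha_0(1-t))\ge\ell/8$. Given $X$, the terms of $Z$ are independent, centered and bounded by 1. By (9), $\mathbb E(Z^2\mid X)\le v$ and $\mathbb E(Z^4\mid X)\le3v^2+v\le4v^2$.

Put $B=v^{3/4}$, and let $g$ be $L+Z$ clipped to $[-2B,2B]$. Put $m=\min(|L|,B)$ and $\mu=\mathbb Em$. By (10), $\mu\ge1-o(1)$. By (4) and monotonicity of clipping,
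$$X_ig\ge m+X_iZ-(|Z|-B)_+,\qquad|g|\le2m+|Z|.$$
Since $\mathbb E(|Z|-B)_+\le\mathbb EZ^4/B^3\le4v^{-1/4}$, we obtain
$$\frac{\mathbb EX_ig}{\sqrt{\mathbb Eg^2}}\ge\frac{\mu-4v^{-1/4}}{2\sqrt{B\mu}+\sqrt v}\ge\frac{1-o(1)}{\sqrt v}.$$
Lemma 1(a) gives (14).

Finally, insert (14) into (5):
$$\varepsilon\ge(1-o(1))\frac{\alpha_0}2\ln\frac{p^{2\eta}}{p\ell^2}=\big(4(1-\eta)(1-2\eta)-o(1)\big)p\ell^2.$$
The rate equals $1-\varepsilon/\ln2$ and $\eta$ is arbitrary. This proves the upper bound in (7).

**The proof of sufficiency** analyzes the network of Section III. Put $\kappa=p/\sqrt\ell$. With probability tending to one as $N\to\infty$, the matrix $A$ has the following properties.

- (P1) Every principal submatrix of $G$ of order at most $2\kappa N$ has operator norm at most $\eta/4$. This is the restricted isometry property, which holds when $\alpha\ge C\eta^{-2}\kappa\ln(e/\kappa)$ for an absolute $C$ [14, Theorem 9.2]. Our parameters satisfy this for small $p$.
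- (P2) $\|A\|=O(\alpha^{-1/2})$ [15, Theorem 4.4.5].
- (P3) As $N\to\infty$, $\max_{ij}|G_{ij}|\to0$ and $\max_i\sum_jG_{ij}^2\to1/\alpha$. Indeed, given column $i$, the variables $\sqrt M\,G_{ij}$, $j\ne i$, are independent normalized sums of signs. Hoeffding's and Bernstein's inequalities with a union bound give both statements.

Fix such a matrix.

*Step 1: counting the memories.* By Markov's inequality, at least half of all $x$ satisfy $\|Ax\|^2\le2N$. Let $\mathcal K=\{z:\|A^{\mathsf T}z\|_\infty\le\eta\}$, and let $\nu_s$ be the Gaussian law $\mathcal N(0,s^2I_M)$.

Šidák's inequality [16] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The columns of $A$ are unit vectors, so
$$\nu_{1/\ell}(\mathcal K)\ge\big(1-2e^{-\eta^2\ell^2/2}\big)^N\ge e^{-M}.$$

Draw $u$ from $\nu_s$ with $s=\alpha^{-1/2}$. Symmetry of $\mathcal K$ gives $\nu_s(Ax+\mathcal K)\ge e^{-\alpha\|Ax\|^2/2}\nu_s(\mathcal K)$. Comparing densities gives $\nu_s(\mathcal K)\ge(\sqrt\alpha/\ell)^M\nu_{1/\ell}(\mathcal K)$. Summing over $x$, we find a $u$ with
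$$|\mathcal M|\ge2^{N-1}\Big(\frac{\sqrt\alpha}{e^2\ell}\Big)^M.\tag{15}$$
The redundancy is thus at most $(1+o(1))\alpha\ell/2=(4+o(1))p\ell^2/(1-5\eta)^2$ nats per neuron.

*Step 2: small errors contract.* Let $x\in\mathcal M$, and let $x'$ differ from $x$ in $k$ coordinates, where $1\le k\le\kappa N$. By (P1), any $k$ or fewer coordinates of $G(x'-x)$ have squared sum at most $(\eta/4)^2\cdot4k=\eta^2k/4$. Hence at most $k/4$ coordinates exceed $\eta$ in magnitude.

Since $L(x')=L(x)-G(x'-x)$ and $x_iL_i(x)\ge1-\eta$, the state $F(x')$ has at most $k/4$ errors. So $x'$ reaches $x$ in $O(\log N)$ steps.

*Step 3: one update makes random errors small.* Let $x'$ be within Hamming distance $\kappa N$ of $x\in\mathcal M$, and let $Y'$ be $x'$ with the coordinates in $E$ flipped. We show that
$$\Pr\big(F(Y')\text{ is not within distance }\kappa N\text{ of }x\big)\le e^{-cN},\tag{16}$$
where $c=c(p,\eta)>0$. Write
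$$L(Y')=L(x)-G(x'-x)+2pGx'+\zeta,\qquad\zeta_i=2\sum_jG_{ij}x'_j(\mathbf 1\{j\in E\}-p).$$

By Step 2, the second term exceeds $\eta$ in magnitude on at most $\kappa N/4$ coordinates. By (2), (P1) and (P2), $\|Gx'\|^2=O(N/\alpha)$. So the third term does so on at most $O(p^2/\alpha)N=O(p/\ell)N\le\kappa N/4$ coordinates.

By (P3), as $N\to\infty$ the summands of $\zeta_i$ tend uniformly to zero, and its variance is asymptotically at most $4p/\alpha=(1-5\eta)^2/(2\ell)$. Integrating Bernstein's inequality gives, uniformly in $i$ and $x'$,
$$\limsup_{N\to\infty}\mathbb E\big(|\zeta_i|-(1-4\eta)\big)_+^2\le\int_0^\infty4y\exp\Big(-\frac{(1-4\eta+y)^2\ell}{(1-5\eta)^2}\Big)dy\le\frac{2p^{1+2\eta}}{\ell}.$$

Let $\Delta$ be the Euclidean distance from $\zeta$ to the cube $[-1+4\eta,1-4\eta]^N$. For large $N$ we have $\mathbb E\Delta\le\sqrt{p^{1+\eta}N}$. Moreover, $\Delta$ is a convex, $2\|G\|$-Lipschitz function of the noise indicators.

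A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $z$ with probability at most $e^{-z^2/2}$ [17, Theorem 6.10]. Since $\|G\|=O(1/\alpha)$, we get $\Delta^2\le4p^{1+\eta}N$ with probability at least $1-e^{-cN}$. In that case $|\zeta_i|\ge1-3\eta$ on at most $4p^{1+\eta}N/\eta^2\le\kappa N/4$ coordinates.

Outside these three exceptional sets, $x_iL_i(Y')>0$. This proves (16). Taking $x'=x$ and then applying Step 2 proves recall. Since $\eta$ is arbitrary, (15) gives the lower bound in (7). □

Shannon's redundancy is $h(p)=(1+o(1))p\log_2(1/p)$. Theorem 2 says that a synchronous network needs $(4+o(1))\ln(1/p)$ times as much. Both upper bounds use recall only through (3). They therefore remain true if an arbitrary decoder takes over after the first update.

## V. EXAMPLES AND FUTURE WORK

*Neurons that misfire at every step.* Start at a memory, and flip every output independently with probability $p$ after every update. By (16) and a union bound, with probability $1-e^{-cN/2}$ the state before the flips stays within distance $\kappa N$ of the memory for $e^{cN/2}$ steps. These balls are disjoint, since each contracts to its center, so the memory remains identifiable.

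Conversely, the state after the first noisy step is distributed as $Y$. If the memory can be identified from any later state, then (3) holds. Thus (7) is also the optimal rate for storing fixed points with permanently noisy neurons.

*Worst-case errors.* Suppose that every pattern of at most $pN$ errors must be corrected. Use the same construction with $\eta=1/10$, $\kappa=p$ and $\alpha=C'p\ell$, where $C'$ is large enough for (P1). Steps 1 and 2 of the sufficiency proof give redundancy $O(p\ell^2)$. Any such network also corrects random noise of rate $p/2$, so Theorem 2 applies. The optimal redundancy is therefore $\Theta(p\log^2(1/p))$, compared with $\Theta(p\log(1/p))$ for unrestricted codes.

*High noise.* Take an $n$-neuron network from Section III, designed for one fixed small noise level. Replace each neuron by $r$ copies and add $n$ bias neurons. Use zero thresholds, weight $-G_{ij}/r$ between copies of $i$ and $j$, and weight $-\theta_i/n$ between a copy of $i$ and a bias neuron. Couple the bias neurons strongly enough that each follows any strict majority of the others. A memory consists of the copies of some $x\in\mathcal M$, with all bias neurons equal to 1.

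Now apply noise of any rate $p<1/2$. We have $\|G\|=O(1)$ and $\|\theta\|=O(\sqrt n)$. By the law of large numbers, with probability tending to one the $n$ fields seen by the copies are within squared distance $O(n/r)$ of $\rho L(x)$. For $r=\lceil C''/\rho^2\rceil$ with $C''$ large, one update leaves at most $\kappa n$ wrong groups of copies. It also restores the bias neurons and makes the copies in each group agree. From then on the original dynamics recall $x$. Since $1-h(p)\le\rho^2$, there is an absolute $c_0>0$ with
$$c_0(1-h(p))\le C_{\rm syn}(p)<1-h(p)\qquad(0<p<1/2).$$

We have not determined $C_{\rm syn}(p)$ exactly at a fixed $p$, or the leading constant for worst-case errors. Our upper bounds do not cover self-connections, or tie rules that let a neuron keep its previous state.

## VI. CONCLUSIONS

We have determined what it costs a synchronous Hopfield network to be its own decoder.

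(1) It cannot attain the Shannon capacity at any noise level $0<p<1/2$, although it always attains a fixed fraction of it.

(2) At low noise its optimal redundancy is $(4+o(1))\,p\ln(1/p)\log_2(1/p)$ bits per neuron. A symmetric network with logarithmic recall time attains this.

(3) The same formula holds for permanently noisy neurons, and the same order of growth holds for worst-case errors.
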